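\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Nc}{\mathcal{N}}

\begin{document}
\sloppy

\title{A Short Achievability Proof for Private Information Retrieval
from Storage Constrained Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In storage constrained private information retrieval (SC-PIR), each of $N$
non-colluding databases holds a fraction $\mu$ of a library of $K$ messages,
and a user retrieves one message while hiding its index from every database.
Woolsey, Chen and Ji showed that when $t=\mu N$ is an integer, messages of
$L=Nt^{K-1}$ bits suffice to achieve the rate
$\left(1+\frac1t+\cdots+\frac1{t^{K-1}}\right)^{-1}$, which is the capacity
under uncoded storage. Their proof relies on an iterative query generation
algorithm of Sun and Jafar. We give a short, self-contained proof with the same
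message size and with a download that is constant over all query realizations.
Each downloaded bit is indexed by a set of messages together with a walk on the
databases. One formula then gives the queries and the decoder, one binomial
identity gives the message size and the download, and privacy follows from the
fact that a walk never stays in place.
\end{abstract}

\section{Introduction}
The private information retrieval (PIR) problem of Chor \emph{et al.}
\cite{chor} asks how a user can obtain one of $K$ messages from $N$
non-colluding databases so that no database learns which message was chosen.
A scheme that retrieves an $L$-bit message by downloading $D$ bits has rate
$L/D$. For a positive integer $r$, write
\begin{equation}
d(r)=1+\frac1r+\cdots+\frac1{r^{K-1}}.
\end{equation}
In Full Storage PIR (FS-PIR) every database holds every message, and Sun and
Jafar \cite{SJcap} proved that the best rate is $1/d(N)$. In Storage
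Constrained PIR (SC-PIR) a database holds at most $\mu KL$ bits. For uncoded
storage and integer $t=\mu N$, Attia \emph{et al.} \cite{AKT} proved that the
best rate is $1/d(t)$, and they attained it with $L=\binom Nt t^K$.

The main theorem of Woolsey, Chen and Ji \cite[Theorem~3]{WCJ} attains this
rate with $L=Nt^{K-1}$. They cut each message into $N$ sub-messages and place
each sub-message on $t$ cyclically consecutive databases. The remaining task is
to retrieve $t^{K-1}$ bits from $t$ databases with exactly $1+t+\cdots+t^{K-1}$
downloaded bits. This is the hard step, and it is imported from Sun and Jafar
\cite[Section~5]{SJlen}. There the queries are grown in $K$ stages by
alternating two subroutines, one that restores symmetry among the messages and
one that exploits side information. The structure and size of the output must
then be established. The same message size also arises from more general
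constructions for colluding or coded databases \cite{ZX,XZ}.

Simpler FS-PIR schemes are known, but they have other parameters. Blackburn
\emph{et al.} \cite[Section~3.4]{BEP} gave a non-recursive scheme, which needs
$t^K$ bits on $t$ databases. The very short scheme of Tian \emph{et al.}
\cite{TSC} needs only $t-1$ bits, and this size has been carried over to
SC-PIR (see \cite{ZYTM}). However, it attains $1/d(t)$ only for the
\emph{expected} download. For $K,t\ge2$ its worst-case rate is $1-1/t$, and for
$t\ge3$ its block length does not divide $t^{K-1}$. Running it once for each of
its random keys makes the download constant, but takes $(t-1)t^{K-1}$ bits.

This paper proves the theorem of \cite{WCJ} directly, with its exact message
size and a constant download. We keep the placement of \cite{WCJ}. From
\cite{SJcap,SJlen} we keep the secret permutation of the bits and the reuse of
undesired sums as side information. The idea of replacing the iteration by an
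explicit index set is due to \cite{BEP}, and it also underlies \cite{TSC}. What
is new, to our knowledge, is an index set that works at size $t^{K-1}$, and the
resulting proof.

\paragraph*{Our Contributions}
\begin{enumerate}
\item For every integer $t\in[N]$, we prove that the rate $1/d(t)$ is
achievable with $L=Nt^{K-1}$ and constant download (Theorem~\ref{th:main}). The
proof uses no earlier PIR result, query generation algorithm, induction or
recurrence. It does not need to compute how many sums of each kind a database
returns, and it does not depend on whether $t$ divides $N$.
\item We recover the sufficient conditions of \cite[Theorem~4]{WCJ}, which also
cover non-integer $t$ (Theorem~\ref{th:suff}). As in \cite{WCJ}, the converse
of \cite{AKT} for uncoded storage is quoted only to identify the achieved rate
as the capacity.
\end{enumerate}

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $|S|$ for the size of a set $S$. Message bits
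are added modulo $2$, database indices are read modulo $N$, and $0^0=1$.

\section{Problem Formulation}
The messages $W_1,\ldots,W_K$ are independent and uniform on $\{0,1\}^L$.
Database $n\in[N]$ stores a fixed collection $Z_n$ of at most $\mu KL$ message
bits, where $\frac1N\le\mu\le1$. Put $t=\mu N$.

The desired index $\theta\in[K]$, the user's private randomness and the
messages are mutually independent. From the first two the user forms queries
$Q_1,\ldots,Q_N$. Database $n$ receives $Q_n$ and returns an answer $A_n$. We
require, for all $n\in[N]$,
\begin{gather}
H(A_n\mid Q_n,Z_n)=0,\label{eq:ans}\\
H(W_\theta\mid\theta,A_1,\ldots,A_N,Q_1,\ldots,Q_N)=0,\label{eq:dec}\\
I(\theta;Q_n,A_n,W_1,\ldots,W_K,Z_1,\ldots,Z_N)=0.\label{eq:priv}
\end{gather}
The rate is $R=L/D$, where $D$ is the total length of the answers, and the
capacity is the largest achievable rate. In the scheme below $D$ is a constant,
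so its rate is the same whether the download is measured in the worst case or
on average.

\section{The SC-PIR Scheme when $t\in\mathbb{Z}^+$}
Each downloaded bit will be a sum that takes one bit from each message in some
set $S$. We attach to the sum a walk through $|S|$ databases, whose last entry
is the database that computes it. An example comes first. The general proof
does not depend on it.

\subsection{A Storage Constrained PIR Example}
Let $N=4$ and $\mu=\frac34$, so that $t=3$. There are $K=3$ messages $A,B,C$ of
$L=36$ bits each.

\subsubsection{Storage Placement Scheme}
Cut each message into four sub-messages of $9$ bits, and store them on the
database sets $\{1,2,3\}$, $\{2,3,4\}$, $\{3,4,1\}$ and $\{4,1,2\}$. We
describe the retrieval of the first sub-message. The other three are cyclic
shifts.

\subsubsection{PIR Scheme}
Let $a_i,b_i,c_i$, $i\in[9]$, be the bits of the first sub-messages of $A,B,C$,
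listed in independent secret random orders. Table~\ref{tab:ex} has one row for
each nonempty set $S$ of messages and each walk through $|S|$ databases of
$\{1,2,3\}$ that starts at $1$ and moves at every step.

\begin{table}[h]
\centering
\caption{Queries for one sub-message, $N=4$, $K=3$, $\mu=\frac34$}
\label{tab:ex}
\begin{tabular}{|c|c|c||c|c|}
\hline
Database & Set & Walk & $A$ desired & $B$ desired\\
\hline
  & $A$   & 1   & $a_1$ & $a_1$\\
  & $B$   & 1   & $b_1$ & $b_1$\\
1 & $C$   & 1   & $c_1$ & $c_1$\\
  & $ABC$ & 121 & $a_6+b_2+c_2$ & $a_2+b_6+c_2$\\
  & $ABC$ & 131 & $a_7+b_3+c_3$ & $a_3+b_7+c_3$\\
\hline
  & $AB$  & 12  & $a_2+b_1$ & $a_1+b_2$\\
2 & $AC$  & 12  & $a_3+c_1$ & $a_2+c_2$\\
  & $BC$  & 12  & $b_2+c_2$ & $b_3+c_1$\\
  & $ABC$ & 132 & $a_8+b_3+c_3$ & $a_3+b_8+c_3$\\
\hline
  & $AB$  & 13  & $a_4+b_1$ & $a_1+b_4$\\
3 & $AC$  & 13  & $a_5+c_1$ & $a_3+c_3$\\
  & $BC$  & 13  & $b_3+c_3$ & $b_5+c_1$\\
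  & $ABC$ & 123 & $a_9+b_2+c_2$ & $a_2+b_9+c_2$\\
\hline
\end{tabular}
\end{table}

To decode a row, delete the desired message from its set and the last entry
from its walk, and subtract the row so obtained, if any. When $A$ is desired,
row $(ABC,132)$ minus row $(BC,13)$ is $a_8$. The sums are those of the example
in \cite[Section~5.1]{SJlen}. The walks are our addition.

\subsubsection{Achievable Rate}
The user downloads $13$ bits per sub-message, so
$R=\frac{36}{52}=\frac9{13}=1/d(3)$.

\subsubsection{Privacy Constraint}
The first three columns do not depend on the desired message, and no database
sees a bit twice. Each database therefore sees a fixed pattern filled with
distinct random bit positions.

\subsection{General Achievable SC-PIR Scheme}
\label{sec:general}
Let $t\in[N]$ and $L=Nt^{K-1}$.

\subsubsection{Storage Placement Scheme}
Cut each $W_k$ into sub-messages $W_{k,1},\ldots,W_{k,N}$ of $t^{K-1}$ bits.
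Store $W_{1,f},\ldots,W_{K,f}$ on every database of
\[
\Nc_f=\{f,f+1,\ldots,f+t-1\}.
\]
Each database lies in $t$ of these sets, so it stores $Kt^K=\mu KL$ bits.

\subsubsection{PIR Scheme}
The user carries out the following for each $f\in[N]$, with independent
randomness.

A \emph{tag} is a pair $x=(S,w)$, where $\emptyset\ne S\subseteq[K]$ and
$w=(w_1,\ldots,w_{|S|})$ is a sequence in $\Nc_f$ with $w_1=f$ and
$w_{i+1}\ne w_i$ for all $i<|S|$. We say that $x$ \emph{contains} the elements
of $S$ and \emph{ends at} $w_{|S|}$. Each $S$ has $(t-1)^{|S|-1}$ tags. Hence,
for $k\in T\subseteq[K]$, the number of tags with $k\in S\subseteq T$ is
\begin{equation}
\sum_{U\subseteq T\setminus\{k\}}(t-1)^{|U|}=t^{|T|-1}.
\label{eq:count}
\end{equation}
Taking $T=[K]$ shows that there are as many tags containing $k$ as there are
bits in $W_{k,f}$. Independently for each $k$, the user picks a secret,
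uniformly random bijection $\pi_k$ from these tags to the bit positions of
$W_{k,f}$. Let $u_k(x)$ be the bit of $W_{k,f}$ in position $\pi_k(x)$.

If $x=(S,w)$ contains $\theta$, let $x^-$ be obtained by deleting $\theta$ from
$S$ and the last entry from $w$. Then $x^-$ is a tag that does not contain
$\theta$, unless $S=\{\theta\}$, in which case we put $Y(x^-)=0$. For every tag
$x=(S,w)$, the user asks the database at which $x$ ends for the bit
\begin{equation}
Y(x)=
\begin{cases}
\sum_{k\in S}u_k(x), & \theta\notin S,\\[2pt]
u_\theta(x)+Y(x^-), & \theta\in S.
\end{cases}
\label{eq:Y}
\end{equation}
In both cases $Y(x)$ is a sum of one bit of $W_{k,f}$ for each $k\in S$. The
request consists of the tag $x$ and the positions of these bits, in increasing
order of $k$. The query $Q_n$ lists all requests to database $n$, in a fixed
public order of the pairs $(f,x)$.

\subsubsection{Achievable Rate}
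The following is \cite[Theorem~3]{WCJ}. It contains \cite[Theorem~2]{WCJ} as
the case in which $t$ divides $N$.

\begin{theorem}
\label{th:main}
Let $N,K\in\mathbb{Z}^+$, $t=\mu N\in[N]$ and $L=Nt^{K-1}$. The scheme above
stores $\mu KL$ bits per database, satisfies
(\ref{eq:ans})--(\ref{eq:priv}), and always downloads
$D=N(1+t+\cdots+t^{K-1})$ bits. Its rate is therefore
\[
R=\left(1+\frac1t+\frac1{t^2}+\cdots+\frac1{t^{K-1}}\right)^{-1}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Correctness.} The storage was counted above. Every tag for $f$ ends in
$\Nc_f$, so each database holds the bits it is asked to add. This gives
(\ref{eq:ans}). Every bit of $W_{\theta,f}$ is $u_\theta(x)=Y(x)-Y(x^-)$ for
some tag $x$ containing $\theta$, and its position is written in the request
for $Y(x)$. This gives (\ref{eq:dec}).

\emph{Download.} One bit is downloaded per tag. By (\ref{eq:count}) with
$T=[k]$, each $f$ has $t^{k-1}$ tags with $\max S=k$. Summing over $k$ and $f$
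gives $D$.

\emph{Privacy.} Fix $\theta$, $n$, $f$ and $k$, and let $x$ range over the tags
that contain $k$ and end at $n$. The bit of $W_{k,f}$ in $Y(x)$ is $u_k(y)$,
where $y=x$ or $y=x^-$. We claim that $y$ determines $x$. A walk never stays in
place, so $x^-$ does not end at $n$. Thus, if $y$ ends at $n$, then $x=y$.
Otherwise $x$ is obtained from $y$ by adding $\theta$ to the set and appending
$n$ to the walk. This proves the claim.

The positions of $W_{k,f}$ listed in $Q_n$ are therefore the values of $\pi_k$
at distinct, non-random tags. So they form a uniformly random sequence of
distinct positions, with one entry for each tag that contains $k$ and ends at
$n$. These sequences are independent over the pairs $(k,f)$, and the tags were
defined without reference to $\theta$. Hence $Q_n$ has the same distribution
for every $\theta$. Since $(\theta,Q_n)$ is independent of the messages,
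$\theta$ is independent of $(Q_n,W_1,\ldots,W_K)$. The variables
$A_n,Z_1,\ldots,Z_N$ are functions of this tuple, and (\ref{eq:priv}) follows.
\end{IEEEproof}

\section{Sufficient Conditions to Achieve Capacity for SC-PIR}
Theorem~\ref{th:main} is now proved. For completeness, we also derive the
statement of \cite{WCJ} about general placements, by the same additivity
argument as there.

Let $\bar d$ be the function on $[1,N]$ that agrees with $d$ at the integers
and is linear between consecutive integers. Each $r\mapsto r^{-j}$ with
$j\ge0$ is convex, so $\bar d$ is the lower convex hull of the points
$(r,d(r))$, $r\in[N]$. The converse of Attia \emph{et al.}
\cite[Theorem~2]{AKT} states that every SC-PIR scheme with uncoded storage has
$D/L\ge\bar d(t)$. In particular, the rate in Theorem~\ref{th:main} is the
capacity.

\begin{theorem}
\label{th:suff}
Let $t=\mu N\in[1,N]$. Cut every message into sub-messages of
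$\alpha_1L,\ldots,\alpha_FL$ bits, where $\sum_f\alpha_f=1$. Store the $f$-th
sub-messages on a nonempty set $\Nc_f$ of $r_f$ databases, where
$\sum_{f:n\in\Nc_f}\alpha_f\le\mu$ for all $n$. Retrieve each $W_{\theta,f}$
from $\Nc_f$ by an FS-PIR scheme of rate $1/d(r_f)$, with independent
randomness. Such a scheme, with constant download, exists if and only if
$r_f^{K-1}$ divides $\alpha_fL$. The result is an SC-PIR scheme, and it
achieves the capacity $1/\bar d(t)$ in each of the following cases:
\begin{itemize}
\item[(i)] $t\in\mathbb{Z}^+$ and $r_f=t$ for all $f$;
\item[(ii)] $t\notin\mathbb{Z}^+$,
$r_f\in\{\lfloor t\rfloor,\lceil t\rceil\}$ for all $f$, and
$\sum_{f:r_f=\lceil t\rceil}\alpha_f=t-\lfloor t\rfloor$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For a single $f$, the argument of Section~\ref{sec:general} uses only a set of
databases with a chosen starting point for the walks. On $r$ databases it is an
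FS-PIR scheme for $r^{K-1}$ bits with rate $1/d(r)$, and independent repetition
handles every multiple of this size. Conversely, as noted in \cite{SJlen}, a
constant download $\alpha_fL\,d(r_f)$ must be an integer, while $d(r_f)$ has
denominator $r_f^{K-1}$ in lowest terms.

The combined scheme respects the storage limit and recovers every sub-message.
Given $\theta$, the query to a database consists of independent parts whose
distributions do not depend on $\theta$. Privacy then follows as in
Theorem~\ref{th:main}. The downloads add, so $D/L=\sum_f\alpha_fd(r_f)$. This
equals $d(t)$ in case (i) and
\[
(\lceil t\rceil-t)\,d(\lfloor t\rfloor)
+(t-\lfloor t\rfloor)\,d(\lceil t\rceil)
\]
in case (ii). Both values are $\bar d(t)$.
\end{IEEEproof}

\section{Discussion and Future Work}
In \cite{SJlen}, the pattern of sums at a database is the output of a procedure
that takes $\theta$ as input, so one has to show that the pattern does not
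reveal $\theta$. Here the pattern is the set of tags, and it is fixed before
$\theta$ is chosen. Side information is matched to sums by the map
$x\mapsto x^-$. Symmetry among the messages needs no enforcement, because the
walks attached to $S$ depend only on $|S|$.

The tags are closely related to the queries of \cite{TSC}. That scheme indexes
sums by vectors $v\in\mathbb{Z}_t^K$, sends $v$ to database $\sum_kv_k$, and
decodes by setting $v_\theta$ to zero. For $t\ge2$, identify $\Nc_f$ with
$\mathbb{Z}_t$ so that $f$ becomes $1$. The support of a nonzero $v$ and the
partial sums of its nonzero entries form a tag exactly when the first nonzero
entry is $1$. Keeping only these vectors saves the factor $t-1$ in
$(t-1)t^{K-1}$. Setting $v_\theta$ to zero can destroy this normalization,
whereas deleting the \emph{last} entry of the walk preserves it for every
$\theta$. This is the reason for recording the set and the walk separately.

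Two questions are not addressed here. The first is the smallest message size at
which the SC-PIR capacity can be achieved with constant download; for linear
schemes with expected download, see \cite{ZYTM}. The second is how far the
random bijections $\pi_k$ can be replaced by a smaller family, so as to reduce
the upload while keeping the message size and an equally short proof.

\end{document}
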